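# How Many Bits Must Stay in Memory? A Sharp Threshold for Approximate Nearest Neighbor Search with a Near-Linear Disk

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization methods such as RaBitQ keep a short code for every vector and consult bulkier data only for a few candidates. We ask how short the in-memory codes can be when the bulky part is an arbitrary data structure on a disk that is read adaptively. Fix an approximation factor $c>1$ and a failure probability $\delta\in(0,1)$, and let $\kappa=(2c^2-1)/(c^2-1)^2$. Consider an index for $N$ high-dimensional Euclidean vectors that keeps $S$ bits in memory, stores $\ell\ge\log N$ bits per vector in disk cells of $N^{o(1)}$ bits, and reads $t$ cells per query. We prove that, in the worst case,

$$\frac{S}{(1-\delta)N}+t\log\ell\;\ge\;(\kappa-o(1))\log N .$$

The constant is optimal: for integer inputs of polynomial dimension and magnitude, slightly more than $(1-\delta)\kappa\log N$ bits per vector allow a single read. Thus, with a disk of $N\,\mathrm{polylog}\,N$ bits, the number of reads jumps at this threshold from one to $\Omega(\log N/\log\log N)$. Below the threshold, we determine the exact polynomial cost of searches that follow many separate chains of $o(\log N/\log\log N)$ reads each. The proofs rest on a monotonicity formula for correlated vectors on the hypercube. All results count bits and reads, not computation time.

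## 1 Introduction

Approximate nearest neighbor (ANN) search in high dimensions is commonly organized in two levels. Short quantization codes select the promising candidates, and the raw vectors are consulted to re-rank them. RaBitQ, due to Gao and Long [1], put the first level on a rigorous footing. Its $D$-bit codes estimate inner products of unit vectors with error $O(1/\sqrt D)$, which is asymptotically optimal [2]. Gao and Long name graph-based indexes and other storage devices as directions for future work.

In those settings, the optimality of a distance estimator does not tell us how much memory a search needs. A search does not have to estimate every distance. Moreover, the second level may hold much more than raw vectors. It may hold a graph [3], replicated inverted lists [4], or any other function of the database, and one read may determine the next. It is therefore natural to ask whether a well-designed disk layout and a few adaptive reads can replace a substantial part of the codes.

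Existing bounds treat one level at a time. Bounds for sketches [5, 6] allow memory but no disk. Bounds in the cell-probe model [7, 8, 9] allow a disk but not a freely readable memory holding codes for all the vectors, and their exact constants are known only for one or two reads. The polynomial lower bound of [9] applies to lists defined independently of the data.

In this paper, we prove one inequality that relates the memory, the disk and the number of reads. It restricts neither the codes nor the contents of the disk. Table 1 compares the settings.

**Table 1: Comparison of lower bounds for ANN search.**

| | Memory | Disk | Reads | Leading constant |
|---|---|---|---|---|
| Sketches [5] | arbitrary | none | none | not determined |
| Cell sampling [7, 8] | none | arbitrary | $t$, adaptive | not determined |
| One or two probes [9] | none | arbitrary, small cells | at most 2 | exact |
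| Lists of points [9] | none | data-independent lists | polynomially many | exact |
| This paper | arbitrary | arbitrary, $N^{o(1)}$-bit cells | any number of chains of $t$ adaptive reads | exact when $\ell^t=N^{o(1)}$ |

Our contributions are as follows. Throughout, $c$ and $\delta$ are fixed, cells have $N^{o(1)}$ bits, and

$$\alpha:=1-1/c^2,\qquad \kappa:=\alpha^{-2}-1=\frac{2c^2-1}{(c^2-1)^2}.$$

1. **A sharp memory threshold.** With a disk of $N\,\mathrm{polylog}\,N$ bits and $o(\log N/\log\log N)$ fully adaptive reads, $((1-\delta)\kappa-o(1))\log N$ bits of memory per vector are necessary. For polynomially bounded integer inputs, any larger constant allows a single read. For example, $\kappa=3$ for $c=\sqrt2$, $\kappa=7/9$ for $c=2$, and $\kappa\sim1/(4\varepsilon^2)$ for $c=1+\varepsilon$.

2. **The exact cost of less memory, for shallow searches.** Suppose that the memory has $(1-\delta)b\log N$ bits per vector with $b<\kappa$, and that the disk is as above. Suppose also that every address is computed from a chain of $o(\log N/\log\log N)$ earlier reads. Then the optimal number of reads and candidates has exponent $1-\alpha^2(1+b)$. Selecting a shortlist from the codes already attains it.

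3. **A monotonicity formula.** We prove an inequality that compares the probability of a product set under three different correlations. It is the source of the exact constants.

Section 2 defines the model. Section 3 proves the lower bound. Section 4 derives its consequences and states the matching upper bound. Sections 5 and 6 discuss related work and conclude. The appendices contain the remaining proofs.

## 2 ANN Query and Two-Level Indexes

**ANN Query.** A database $X$ consists of vectors $o_1,\dots,o_N\in\mathbb Z^D$. For a query $q\in\mathbb Z^D$, the vector $o_i$ is a *$c$-ANN* if $\|o_i-q\|\le c\min_j\|o_j-q\|$. We call $i$ its ID. Logarithms are in base 2, except for $\ln$.

**Two-Level Index.** In the index phase, the database is mapped to a *memory* of $S$ bits and a *disk* of $m$ cells with $w$ bits each. Both may be arbitrary functions of the database and of a public random string, which is not charged. We set $\ell:=\max\{mw/N,\log N\}$.

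In the query phase, the algorithm sees the query, the whole memory and the random string. It grows a forest with two kinds of nodes. A *read* names a cell, and a *report* is a leaf that names an ID. The roots are chosen before anything is read. The children of a read may depend, in addition, on the contents of the cells on the path from its root to that read, inclusive.

The index has *depth* $t$ if every path has at most $t$ reads. It has *size* $T$ if the forest always has at most $T$ nodes. It has *failure probability* $\delta$ if, for every database and query, some report is a $c$-ANN with probability at least $1-\delta$. Choosing the best report is free.

**Scope of the Model.** A forest consisting of one path is an arbitrary adaptive algorithm with $t$ reads, that is, the cell-probe model with a free memory. Depth one covers re-ranking a shortlist and reading inverted lists whose directory is in memory. Larger depths cover tree and graph traversals in which the decision to follow a pointer depends only on the path that led to it. A traversal with a global priority queue is covered only as a single path, with all of its reads counted in $t$.

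**Correlated Vectors.** For $x\in\{\pm1\}^D$ and $\rho\in[0,1)$, a *$\rho$-correlated copy* $y$ of $x$ is obtained by flipping every coordinate independently with probability $(1-\rho)/2$. We write $\mathcal N_\rho g(x):=\mathbb E[g(y)]$. Unless specified otherwise, expectations and densities on the hypercube refer to the uniform distribution.

## 3 The Lower Bound

**Theorem 3.1 (Trade-Off).** *Fix $c>1$, $\delta\in[0,1)$ and $b,u,\tau\ge0$. Suppose that, for infinitely many $N$, there is an index with failure probability $\delta$ for databases and queries in $\{\pm1\}^D$, $D=\lceil\log^2N\rceil$, with*

$$S\le(1-\delta)(b+o(1))N\log N,\qquad w=N^{o(1)},\qquad \ell^{\,t}\le N^{u+o(1)},\qquad T\le N^{\tau+o(1)} .$$

*Then, for every $\beta\in(\alpha,1)$,*

$$1+b+u\;\ge\;\frac{1-\tau}{\alpha\beta}-\min\{\tau,u\}\cdot\frac{1-\beta^2}{\beta(\beta-\alpha)} .\tag{1}$$

The proof is a compression argument. From the memory and a small random sample of the disk, we construct a very small subset of the hypercube that contains about $(1-\delta)N$ data vectors. For a random database, such a set needs a long description, and the memory must supply almost all of it.

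### 3.1 Comparing Three Correlations

A sample of the disk lets us simulate only a tiny fraction of the queries. A bound based on one correlation cannot exclude that these are the queries that happen to be unusually well aligned with the codes. However, random sampling does not favor queries that are closer to a data vector. The following lemma lets us use this fact. Its proof is in Appendix A.

**Lemma 3.2 (Monotonicity).** *Let $f,g:\{\pm1\}^D\to[0,1]$, neither identically zero, and let $F(\rho):=\ln\mathbb E[f\cdot\mathcal N_\rho g]$. Then*

$$\rho\;\longmapsto\;\frac{(1-\rho^2)F(\rho)-F(0)}{\rho}$$

*is nondecreasing on $(0,1)$.*

**Corollary 3.3.** *Let $0<\rho<\beta<1$, $A,K>0$ and $g:\{\pm1\}^D\to[0,1]$. Suppose that every $x$ in a set $G$ satisfies $\mathcal N_\rho g(x)\ge A\,\mathbb E[g]$ and $\mathcal N_\beta g(x)\le K\,\mathcal N_\rho g(x)$. Then*

$$\mathbb E[\mathbf 1_G\cdot\mathcal N_\rho g]\;\le\;A^{-\frac1{\rho\beta}}\,K^{\frac{1-\beta^2}{\beta(\beta-\rho)}} .$$

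*Proof.* We may assume that the left side is positive. Take $f=\mathbf 1_G$. The hypotheses give $F(0)\le F(\rho)-\ln A$ and $F(\beta)\le F(\rho)+\ln K$. Lemma 3.2 gives

$$\Big(\frac1\rho-\rho\Big)F(\rho)-\Big(\frac1\rho-\frac1\beta\Big)F(0)\le\Big(\frac1\beta-\beta\Big)F(\beta).$$

Substituting the two bounds yields

$$(\beta-\rho)F(\rho)+\frac{\beta-\rho}{\rho\beta}\ln A\le\frac{1-\beta^2}{\beta}\ln K .\qquad\square$$

### 3.2 Sampling the Disk

#### 3.2.1 Choosing the Hard Instance

Fix $\alpha<\rho<\beta<1$. Let the data vectors be independent and uniform in $\{\pm1\}^D$, and let the query be a $\rho$-correlated copy of a uniformly chosen $o_i$. By Hoeffding's inequality, with probability $1-o(1)$ its squared distance is $(2(1-\rho)+o(1))D$ to $o_i$ and $(2+o(1))D$ to every other data vector. Since $1-\rho<1/c^2$, the vector $o_i$ is then the only $c$-ANN.

Let $s_i(X)$ be the probability that $i$ is reported on a $\rho$-correlated copy of $o_i$. By averaging, we can fix the public random string so that

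$$\mathbb E_X\Big[\frac1N\sum_i s_i(X)\Big]\ge1-\delta-o(1).\tag{2}$$

The index is now deterministic. Since $\ell\ge\log N$ and $\ell^t\le N^{O(1)}$, we have $t=o(\log N)$.

#### 3.2.2 Sampling Level by Level

The roots are at level 1. The *target* of a node is the cell or the ID that it names, and cells are regarded as distinct from IDs. At level $t+1$, only IDs are targets. Set $m_j:=m$ if the target $j$ is a cell and $m_j:=N$ if it is an ID.

Let $U=(U_{r,j})$ be independent uniform numbers in $[0,1]$. For $r=1,\dots,t+1$ in turn, we make the following definitions.

- A node at level $r$ whose ancestors read the cells $j_1,\dots,j_{r-1}$ has *weight* $\prod_{k<r}\xi_{k,j_k}/p_{k,j_k}$. Roots have weight 1.
- $g_{r,j}(q)$ is the largest weight of a node at level $r$ with target $j$ in the forest of $q$. It is 0 if there is no such node.
- For every target $j$,
$$\theta_{r,j}:=\frac Nw\Big(\frac{\mathbb E_q[g_{r,j}(q)]}{T}+\frac1{m_j}\Big),$$
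where $q$ is uniform.
- For every cell $j$, we set $p_{r,j}:=\min\{1,\theta_{r,j}\}$ and $\xi_{r,j}:=\mathbf 1[U_{r,j}\le p_{r,j}]$.

Thus a cell is sampled roughly in proportion to its use by the uniformly random queries that can still be simulated.

Every $p_{r,j}$ is at least $1/\ell$ and is determined by $X$ and the levels of $U$ before $r$. Hence, for fixed $X$ and $q$, every node has expected weight 1, and

$$0\le g_{r,j}\le\ell^{\,r-1},\qquad \mathbb E_U\sum_{r,j}g_{r,j}(q)\le T .\tag{3}$$

#### 3.2.3 Forming the Message

Let $z$ consist of the memory followed, level by level and in the order of addresses, by the contents of the cells with $\xi_{r,j}=1$. By (3),

$$\mathbb E|z|\le S+w\,\mathbb E\sum_{r\le t}\ \sum_{\text{cells }j}\theta_{r,j}\le S+(t+1)N .\tag{4}$$

A decoder who knows $U$, the memory and the samples of the levels before $r$ can construct, for every query, all the nodes of nonzero weight at level $r$. It can therefore compute $g_{r,j}$ and $\theta_{r,j}$, and it knows which cells come next in $z$. Consequently, for fixed $U$, the possible messages form a prefix-free set, and $z$ determines all the $g_{r,j}$ and $\theta_{r,j}$.

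### 3.3 Locating the Data Vectors

Let $\zeta:=1/\log N$ and $K:=\min\{T,w\ell^t\}/\zeta$. We call $(r,j)$ *heavy for* $x$ if $\mathcal N_\rho g_{r,j}(x)\ge\zeta\theta_{r,j}$. Define

$$G_{r,j}:=\{x:\ (r,j)\text{ is heavy for }x,\ \ \mathcal N_\beta g_{r,j}(x)\le K\mathcal N_\rho g_{r,j}(x)\},$$

$$\Phi(x):=\sum_{r,j}\mathbf 1_{G_{r,j}}(x)\,\mathcal N_\rho g_{r,j}(x),\qquad \mathcal G:=\{x:\Phi(x)\ge\zeta\}.$$

The set $\mathcal G$ is determined by $z$ and $U$. Let

$$E:=\frac{1-\tau}{\rho\beta}-\min\{\tau,u\}\frac{1-\beta^2}{\beta(\beta-\rho)}-1-u .$$

**Lemma 3.4 (The Set Is Small).** *The density of $\mathcal G$ is at most $N^{-E+o(1)}$, uniformly in $X$ and $U$.*

*Proof.* On $G_{r,j}$ we have $\mathcal N_\rho g_{r,j}\ge A\,\mathbb E[g_{r,j}]$ with $A:=\zeta N/(wT)$. By (3), Corollary 3.3 applies to $g_{r,j}/\ell^{r-1}$. Cells occur only at levels $r\le t$, and $m\le N\ell$. Hence $\sum_{r,j}\ell^{r-1}\le2(t+1)N\ell^t$, and

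$$\mathbb E[\Phi]\le2(t+1)N\ell^t\cdot A^{-\frac1{\rho\beta}}K^{\frac{1-\beta^2}{\beta(\beta-\rho)}} .$$

Since $A\ge N^{1-\tau-o(1)}$ and $K\le N^{\min\{\tau,u\}+o(1)}$, the right side is at most $N^{-E+o(1)}$. Markov's inequality completes the proof. $\square$

**Lemma 3.5 (The Set Contains the Data).** *The expected number of indices $i$ with $o_i\in\mathcal G$, over $X$ and $U$, is at least $(1-\delta-o(1))N$.*

*Proof.* Fix $X$ and $i$, and let $q$ be a $\rho$-correlated copy of $o_i$. For every query on which $i$ is reported, fix one path from a root to such a report. Cut the path at its first node that is a report or whose level and target are heavy for $o_i$.

Let $Y_r$ be the expectation over $q$ of the weight of the level-$r$ node of the cut path. If the cut path is shorter, we use its last node. Queries that do not report $i$ contribute 0. Thus $Y_1=s_i$.

*Sampling nearly preserves the mass.* Let $a_j$ be the contribution to $Y_r$ of the paths that continue beyond level $r$ through the cell $j$. It is determined by the levels of $U$ before $r$, and

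$$Y_{r+1}-Y_r=\sum_j a_j\Big(\frac{\xi_{r,j}}{p_{r,j}}-1\Big).$$

So $(Y_r)$ is a martingale. If $a_j>0$, then $(r,j)$ is not heavy for $o_i$. If also $p_{r,j}<1$, this gives $a_j\le\mathcal N_\rho g_{r,j}(o_i)<\zeta p_{r,j}$. The conditional variance of the increment is therefore at most

$$\sum_{j:\,p_{r,j}<1}\frac{a_j^2}{p_{r,j}}\le\zeta Y_r .$$

Summing over the levels gives $\mathbb E_U(Y_{t+1}-s_i)^2\le\zeta t=o(1)$.

*Almost all of the mass is counted in $\Phi$.* Every cut path ends at a heavy pair or at a report of $i$ that is not heavy. Hence

$$Y_{t+1}\le\Phi(o_i)+L_i+L_i',$$

where $L_i$ is the sum of $\mathcal N_\rho g_{r,j}(o_i)$ over the heavy pairs with $o_i\notin G_{r,j}$, and $L_i':=\zeta\sum_r\theta_{r,i}$.

Suppose first that $K=T/\zeta$. Then $L_i\le K^{-1}\sum_{r,j}\mathcal N_\beta g_{r,j}(o_i)$, so $\mathbb E_UL_i\le\zeta$ by (3).

Suppose instead that $K=w\ell^t/\zeta$. A heavy cell has $\mathcal N_\rho g_{r,j}(o_i)\ge\zeta/\ell$ and $g_{r,j}\le\ell^{t-1}$. A heavy ID has $\mathcal N_\rho g_{r,j}(o_i)\ge\zeta/w$ and $g_{r,j}\le\ell^t$. In both cases $o_i\in G_{r,j}$, so $L_i=0$.

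Finally, (3) gives $\mathbb E_U\sum_iL'_i\le\zeta(t+2)N=o(N)$.

Together, these bounds show that $\mathbb E\sum_i\max\{0,s_i-\Phi(o_i)\}=o(N)$. Since $s_i\le1$, we have

$$\mathbf 1[o_i\in\mathcal G]\ge s_i-\zeta-\max\{0,s_i-\Phi(o_i)\}.$$

The lemma now follows from (2). $\square$

### 3.4 Completing the Proof of Theorem 3.1

We show that $b\ge E$. We may assume that $E>0$. Let $\mu=N^{-E+o(1)}$ be the bound of Lemma 3.4. Fix $U$. For every possible message $z$, with its set $\mathcal G_z$, define

$$\psi_z(X):=\prod_{i=1}^N\frac{1+\mathbf 1[o_i\in\mathcal G_z]/\mu}{2}.$$

For fixed $z$, the independence of the data vectors gives $\mathbb E_X\psi_z\le1$. By Kraft's inequality,

$$\mathbb E_X\big[2^{-|z(X)|}\psi_{z(X)}(X)\big]\le\sum_z2^{-|z|}\,\mathbb E_X\psi_z\le1 .$$

We apply Jensen's inequality, average over $U$, and use Lemma 3.5 to obtain

$$\mathbb E|z|\ge\mathbb E\log\psi_{z(X)}(X)\ge(1-\delta-o(1))N\log(1/\mu)-N .$$

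Since $t=o(\log N)$, comparison with (4) gives $b\ge E$. Letting $\rho$ decrease to $\alpha$ proves (1). $\square$

## 4 The Trade-Off for Disk-Based ANN Search

Inequality (1) takes a simple form when one of the three exponents vanishes.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1:*

1. *If $u=0$, then $\tau\ge1-\alpha^2(1+b)$.*
2. *If $\tau=0$, then $b+u\ge\kappa$.*
3. *If $b=0$, then $c^2\sqrt\tau+(c^2-1)\sqrt u\ge\sqrt{2c^2-1}$.*

*Proof.* For the first two statements, let $\beta$ decrease to $\alpha$.

The third statement is equivalent to $\sqrt\tau+\alpha\sqrt u\ge\sqrt{1-\alpha^2}$. It follows from the first two if $\tau u=0$, and it is immediate if both $\tau$ and $u$ are at least $\tau_0:=(1-\alpha)/(1+\alpha)$.

If $0<\tau<\tau_0$, bound the minimum in (1) by $\tau$ and take $\beta=\alpha/\big(1-\sqrt{(1-\alpha^2)\tau}\big)$. This gives $u\ge(\sqrt{1-\alpha^2}-\sqrt\tau)^2/\alpha^2$.

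If $0<u<\tau_0$, bound the minimum by $u$ and take $\beta=\alpha+\sqrt{(1-\alpha^2)u}$. This gives $\tau\ge1+u-\beta^2=(\sqrt{1-\alpha^2}-\alpha\sqrt u)^2$. $\square$

The third statement is the time-space curve of Andoni, Laarhoven, Razenshteyn and Waingarten [9]. At depth one, the disk has $N^{1+u+o(1)}$ bits. Their curve therefore holds for depth-one indexes with arbitrary cell contents and $o(N\log N)$ bits of arbitrary data-dependent routing information. On a disk of $N\,\mathrm{polylog}\,N$ bits, its endpoint $\tau=1-\alpha^2$ holds up to depth $o(\log N/\log\log N)$.

Some restriction on the depth is necessary for that endpoint. McCauley [10] obtains a smaller query exponent in space $N^{1+o(1)}$ by function inversion, which follows long chains of dependent reads.

The first statement of the corollary is tight. The following theorem is proved in Appendix B.

**Theorem 4.2 (Matching Index).** *Fix $c>1$, $\delta\in(0,1)$, $\tau\in[0,1)$ and $\gamma>0$, and let $b:=\max\{0,(1-\tau)/\alpha^2-1\}$. Suppose that $D$ and the magnitudes of all coordinates are bounded by a fixed polynomial in $N$. For large $N$, there is an index of depth one and failure probability $\delta$ with*

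$$S\le((1-\delta)b+\gamma)N\log N .$$

*Its disk has $N$ cells, each holding one ID. A query reads at most $N^\tau$ cells and reports their IDs.*

The construction uses an estimator modeled on RaBitQ's, together with a normalization in which the center of each vector is repeatedly adjusted. We make no claim about its running time.

**Corollary 4.3 (Threshold).** *Fix $c>1$ and $\delta\in(0,1)$, and consider inputs as in Theorem 4.2.*

1. *Every adaptive algorithm that reads $t$ cells of $N^{o(1)}$ bits and returns one ID satisfies*
$$\frac S{(1-\delta)N}+t\log\ell\ge(\kappa-o(1))\log N .$$
2. *Suppose that the disk has $N\,\mathrm{polylog}\,N$ bits in such cells, and fix $\gamma>0$. With $((1-\delta)\kappa-\gamma)\log N$ bits of memory per vector, $\Omega(\log N/\log\log N)$ reads are necessary. With $((1-\delta)\kappa+\gamma)\log N$ bits per vector, one read from a table of IDs suffices.*

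*Proof.* Suppose that the first statement fails. Along a subsequence, the two terms on the left, divided by $\log N$, converge to numbers $b$ and $u$ with $b+u<\kappa$. A single path has $T=t+1=N^{o(1)}$, which contradicts Corollary 4.1(2). The second statement follows from the first and from Theorem 4.2 with $\tau=0$. $\square$

## 5 Related Work

**Quantization and Sketching.** The optimality of RaBitQ [1] rests on the bound of Alon and Klartag [2] for estimating inner products. For $(1+\varepsilon)$-ANN without a disk, Indyk and Wagner [5] give a sketch of $O(\varepsilon^{-2}\log(1/\varepsilon)N\log N)$ bits. They also prove an $\Omega(\varepsilon^{-2}N\log N)$ lower bound at polynomially small failure probability. Tuncel [6] characterizes the storage needed to identify a noisy query in a compressed database drawn from a known memoryless source.

**Lower Bounds for ANN Search.** The closest earlier work is by Panigrahy, Talwar and Wieder [7, 8], who prove space bounds of the form $N^{1+\Omega(1/t)}$ for $t$ reads. The random instance is standard, and we take from them both cell sampling and the distinction between concentrated and scattered reads. Our sampling differs in that its rates are recomputed at every level from the queries that can still be simulated.

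Andoni, Indyk and Pătraşcu [11] prove an $N^{\Omega(1/\varepsilon^2)}$ space bound for constantly many reads. The work [9] obtains exact exponents for one read, for two reads of short cells, and for lists of points. In its setting, the two-read bound is stronger than ours. Lu [12] studies the limits of graph navigation for random points on the sphere.

**Correlation Inequalities.** Chakrabarti and Regev [13] used a third distribution to exclude unrepresentative rectangles in their lower bound for the Gap-Hamming problem. Liu, Cuff and Verdú [14] and Hadar, Liu, Polyanskiy and Shayevitz [15] prove data-processing inequalities for interactive protocols, which hold on average over the transcript. Lemma 3.2 can be viewed as a counterpart for a single rectangle. Its reduction to one coordinate follows their method. We are not aware of an earlier statement of the formula.

**Normalization.** Re-centering clusters so that worst-case data behave like random data is the idea behind the data-dependent hashing of Andoni and Razenshteyn [16]. The loop in Appendix B, which keeps correcting the centers while some query exposes a bias, follows the pattern of multicalibration [17]. Storing information only at the scales where clusters merge is in the spirit of [5].

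## 6 Conclusion

For a disk of $N\,\mathrm{polylog}\,N$ bits in small cells, we have determined the leading constant of the memory that ANN search needs in order to work with few reads. No disk layout reduces this constant unless the search makes $\Omega(\log N/\log\log N)$ reads. For shallower searches of any size, in-memory codes followed by one round of reads attain the optimal exponent.

Two questions remain open. First, we have not shown that (1) is tight when $b$ and $u$ are both positive, so we do not know how well memory and replication can be combined. Second, our bound on fully adaptive searches stops at $\Omega(\log N/\log\log N)$ reads, and their true cost below the threshold may be much larger.

## Appendix A: The Proof of Lemma 3.2

Fix $\rho\in(0,1)$ and let $P(x,y):=\prod_i\frac{1+\rho x_iy_i}{4}$. We call a distribution $Q$ a *tilt* if $Q(x,y)\propto f(x)g(y)P(x,y)$ for some nonnegative $f$ and $g$. In this appendix, $(X,Y)\sim Q$, entropies are in nats, and $\pi$ is the uniform distribution. Define

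$$\Psi(Q):=(1+\rho^2)\,\mathrm{KL}(Q\|P)+\rho\big(\mathbb E\langle X,Y\rangle-\rho D\big)-\mathrm{KL}(Q_X\|\pi)-\mathrm{KL}(Q_Y\|\pi).$$

We first prove that $\Psi(Q)\ge0$ for every tilt.

### A.1 One Coordinate

For $D=1$, a tilt has the form

$$Q(x,y)=\frac{(1+sx)(1+vy)(1+\rho xy)}{4Z},\qquad Z=1+\rho sv,\qquad s,v\in[-1,1].$$

By continuity, we may assume that $|s|,|v|<1$. The marginals are $(1+sx)(1+\rho vx)/(2Z)$ and $(1+vy)(1+\rho sy)/(2Z)$, and $\mathbb E[XY]-\rho=(1-\rho^2)sv/Z$. Therefore

$$\begin{aligned}\Psi={}&\big[\rho^2\,\mathbb E\ln(1+sX)-\mathbb E\ln(1+\rho sY)\big]+\big[\rho^2\,\mathbb E\ln(1+vY)-\mathbb E\ln(1+\rho vX)\big]\\&+(1-\rho^2)\Big(\ln Z+\frac{\rho sv}Z\Big).\end{aligned}$$

The even and odd parts of $(1+s)\ln(1+s)$ are

$$e(s)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)},\qquad h(s)=s-\sum_{k\ge1}\frac{s^{2k+1}}{2k(2k+1)} .$$

The formulas for the marginals give

$$Z\,\mathbb E\ln(1+sX)=e(s)+\rho v\,h(s),\qquad Z\,\mathbb E\ln(1+\rho sY)=e(\rho s)+v\,h(\rho s).$$

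The second bracket is symmetric. Substituting, we obtain

$$Z\Psi=(1-\rho^2)(Z\ln Z-Z+1)+\sum_{k\ge2}\frac{(\rho^2-\rho^{2k})(s^{2k}+v^{2k})}{2k}\Big(\frac1{2k-1}-\frac{\rho sv}{2k+1}\Big).$$

Every term is nonnegative.

### A.2 Many Coordinates

For a function $\varphi$ that depends only on $\rho$, we can write

$$\Psi(Q)=(1+\rho^2)I(X;Y)-\rho^2\big(H(X)+H(Y)\big)+\sum_i\mathbb E\,\varphi(X_i,Y_i).$$

Let $W_i:=(X_{<i},Y_{>i})$, $I_{ij}:=I(X_i;Y_j\mid X_{<i},Y_{>j})$ and $J:=\sum_{i<j}I_{ij}\ge0$. The chain rule gives

$$I(X;Y)=\sum_{i,j}I_{ij}\ge\sum_iI(X_i;Y_i\mid W_i)+J,$$

$$H(X)=\sum_iH(X_i\mid W_i)+J,\qquad H(Y)=\sum_iH(Y_i\mid W_i)+J .$$

It follows that

$$\Psi(Q)\ge\sum_i\mathbb E\,\Psi\big(Q_{X_iY_i\mid W_i}\big)+(1-\rho^2)J .$$

Given $W_i$, the probability of $(x_i,y_i)$ is proportional to

$$(1+\rho x_iy_i)\Big[\sum_{x_{>i}}f(x)\prod_{k>i}(1+\rho x_ky_k)\Big]\Big[\sum_{y_{<i}}g(y)\prod_{k<i}(1+\rho x_ky_k)\Big].$$

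The first bracket depends only on $x_i$ and the second only on $y_i$. So every conditional distribution is a tilt in one coordinate, and $\Psi(Q)\ge0$.

### A.3 The Derivative

Let $Q=fgPe^{-F(\rho)}$ for the functions of the lemma, and let $L:=\mathbb E[\ln f(X)+\ln g(Y)]\le0$. Then $\mathrm{KL}(Q\|P)=L-F(\rho)$. Differentiating $P$ with respect to $\rho$ gives $(1-\rho^2)F'(\rho)=\mathbb E\langle X,Y\rangle-\rho D$.

The Gibbs variational inequality gives $\ln\mathbb E_\pi f\ge\mathbb E\ln f(X)-\mathrm{KL}(Q_X\|\pi)$, and likewise for $g$. Adding the two inequalities and using $\Psi(Q)\ge0$, we get

$$F(0)\ge L-(1+\rho^2)(L-F(\rho))-\rho(1-\rho^2)F'(\rho)\ge(1+\rho^2)F(\rho)-\rho(1-\rho^2)F'(\rho).$$

The derivative of the function in the lemma is

$$\frac{\rho(1-\rho^2)F'(\rho)-(1+\rho^2)F(\rho)+F(0)}{\rho^2},$$

which is therefore nonnegative. $\square$

## Appendix B: The Proof of Theorem 4.2

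Let $\eta>0$ be a sufficiently small constant, and set $\epsilon:=\eta^5$ and $n_0:=N^{\tau+2\epsilon}$. Constants in $O(\eta)$ depend only on $c$.

We show that any $n\le N$ vectors can be ordered and encoded in $nb\log N+O(\eta)N\log N$ bits with the following guarantee. From the encoding and a query, one can compute at most $N^\tau$ positions that include a $(c+O(\eta))$-ANN with probability $1-o(1)$.

This proves the theorem. We encode a uniformly random $(1-\delta+\eta)$ fraction of the database, which contains the nearest neighbor with that probability, and we store the ID of each position on the disk. Since $b$ is continuous in $c$, starting from a slightly smaller $c$ absorbs the loss in the approximation.

### B.1 Filtering a Bucket

**Lemma B.1.** *Fix $C>1$, and let $d=\Theta(\log N)$. Any set $B\subset\mathbb R^d$ of at most $N$ points of norm at most $d^3$ can be ordered and encoded, with public randomness, in $|B|(b+O(\eta))\log N+\mathrm{polylog}\,N$ bits so that the following holds. Let $q\in\mathbb R^d$ and $r\in[1/C,C]$ be such that at most $n_0$ points of $B$ are at distance less than $cr$ from $q$. Then the decoder computes a set of positions of expected size $O(n_0)$. Each fixed point within distance $r$ of $q$ is included with probability $1-o(1)$.*

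*Proof.* An *anchor* is a pair $(a,r')$ with $a\in d^{-2}\mathbb Z^d$, $\|a\|\le2d^3$ and $r'\in d^{-1}\mathbb Z\cap[1/C,2C]$. If $\|q\|>d^3+C$, the decoder returns nothing. Otherwise it chooses an anchor with $\|a-q\|\le1/d$ and $r+1/d\le r'\le r+2/d$. Points within $r$ of $q$ are then *near*, meaning within $r'$ of $a$. All but $n_0$ points are *far*, meaning at distance at least $(1-\eta)cr'$ from $a$.

*Centers.* Every point $x$ has a center $z$, initially the origin. Let $R:=\|x-z\|$. The point is *settled* if $R\le\eta/C$. Otherwise we record $\hat R$, the largest integer power of $1+\eta$ that is at most $R$. For an anchor, let $V:=\|a-z\|$, and let $s$ be the cosine between $x-z$ and $a-z$, with $s=0$ if $V=0$.

*Codes.* Let $\lambda:=(\log N)^{1/4}$. The encoding proceeds in rounds. Each round has a fresh public codebook of $\lceil e^{\lambda^2/2+3\lambda}\rceil$ standard Gaussian vectors. An unsettled point is assigned the first codeword $\mathbf g$ with $\langle\mathbf g,(x-z)/R\rangle\in[\lambda,\lambda+1]$. Such a codeword exists except with probability at most $\exp(-e^\lambda)$. In all other cases, the first codeword is assigned.

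*Tests.* A settled point passes the round if $V\le(1+\eta)r'$. Thus a settled point passes if it is near and fails if it is far. An unsettled point passes if

$$\hat R^2+V^2-2\hat RV(\hat s+2\eta)\le r'^2,\qquad\text{where }\hat s:=\frac{\langle\mathbf g,a-z\rangle}{\lambda V},$$

with $\hat s=0$ if $V=0$. The *survivors* of an anchor are the points that have passed all the rounds so far.

If a suitable codeword exists and $V>0$, then $\hat s=s+O(1/\lambda)+\sqrt{1-s^2}\,Z/\lambda$ for a standard Gaussian $Z$. This is because the selection of $\mathbf g$ involves only its component along $x-z$.

A near point passes whenever $\hat s\ge s-\eta$. Indeed, $\hat R(s+\eta)\ge Rs$, so the left side of the test is at most $\|x-a\|^2$. It therefore fails a round with probability $e^{-\Omega(\lambda^2)}$.

For a far point with $|s|\le\eta$, we have $(1-\eta)^2c^2r'^2\le(1+\eta)^3(\hat R^2+V^2)$. Hence

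$$\hat R^2+V^2-r'^2\ge(\alpha-O(\eta))(\hat R^2+V^2).$$

Passing then requires $V>0$ and $\hat s\ge\alpha-O(\eta)$. Including the event that no suitable codeword exists, this has probability at most $2\vartheta$, where $\vartheta:=\exp(-(\alpha-C_1\eta)^2\lambda^2/2)$ for a constant $C_1$.

*Re-centering.* Before each round, the encoder repeats the following step for as long as possible. It finds an anchor whose survivor set $\mathcal S$ contains a set $\mathcal A$ of at least $\max\{\vartheta|\mathcal S|,n_0\}$ unsettled points with $|s|>\eta$. For each point in $\mathcal A$, it moves the center by $\mathrm{sign}(s)\,\eta\hat R\,(a-z)/V$.

A move reduces $R^2$ by at least $\eta^2\hat R^2\ge\eta^2R^2/2$. Since $R$ starts at most at $d^3$, each point moves $O(\log\log N)$ times in total.

The encoder records the anchor, the set $\mathcal A$ *as a subset of* $\mathcal S$, and the sign and new radius (or settled status) of each moved point. The decoder can compute $\mathcal S$ from the earlier rounds, so the subset costs at most $|\mathcal A|\log(e/\vartheta)+O(\log N)$ bits. As $|\mathcal A|\ge n_0$, the whole record costs $O(\lambda^2)$ bits per move. Together with the initial radii, this is $o(\log N)$ bits per point.

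*Number of survivors.* The centers used in a round do not depend on that round's codebook. When re-centering stops, every anchor has fewer than $\vartheta|\mathcal S|+n_0$ unsettled survivors with $|s|>\eta$. For the anchor of the query, the survivor sets therefore satisfy

$$\mathbb E|\mathcal S_k|\le3\vartheta\,\mathbb E|\mathcal S_{k-1}|+2n_0 .$$

We use the smallest number $L\ge0$ of rounds with $(3\vartheta)^L|B|\le n_0$, and the decoder returns $\mathcal S_L$. Then $\mathbb E|\mathcal S_L|=O(n_0)$. A near point is lost with probability $Le^{-\Omega(\lambda^2)}=o(1)$.

*Length of the encoding.* The concatenated code of a point has

$$k\le(\alpha^{-2}+O(\eta))\max\{0,\log(|B|/n_0)\}+o(\log N)$$

bits. We order the points by their codes and express all the records in terms of this order. The multiset of codes costs at most

$$\Big\lceil\log\binom{2^k+|B|}{|B|}\Big\rceil\le|B|\big(\max\{0,k-\log|B|\}+O(1)\big)$$

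bits. Since $|B|\le N$, $n_0\ge N^\tau$ and $\alpha<1$, this is at most $|B|(b+O(\eta))\log N$. $\square$

### B.2 Forming the Buckets

We remove duplicates and apply a Johnson–Lindenstrauss map [18] to dimension $d=\Theta(\eta^{-2}\log N)$. We then scale by $\sqrt d/\eta$ and round to integers. With probability $1-o(1)$, the distances among the data vectors, the query and the origin are preserved up to a common scale and a factor $1\pm O(\eta)$. If this fails for the data vectors, the index is left empty. From now on, the data are distinct points of $\mathbb Z^d$ with polynomially bounded coordinates.

We store a uniformly random set of $\lceil N^{1-\epsilon}\rceil$ data points exactly, or all of them if there are fewer. These are the *landmarks*. Let $\Delta(y)$ be the distance from $y$ to its nearest landmark, and set $r:=\Delta(q)/c$. With probability $1-o(1)$, at most $n_0$ data points are at distance less than $cr$ from $q$.

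Every other data point $x$ has a scale $\sigma$, the power of two with $\sigma\le\Delta(x)<2\sigma$. For each scale, we take a randomly shifted grid of side $\sigma d^2$. A *bucket* consists of the points of one scale whose nearest landmarks lie in one grid cell. There are $O(N^{1-\epsilon}\log N)$ buckets. After translation and division by $\sigma$, Lemma B.1 applies to each of them. The landmarks and the buckets together take $n(b+O(\eta))\log N+o(N)$ bits.

Suppose that $r>0$ and $\|x-q\|\le r$. Then $(c-1)r\le\Delta(x)\le(c+1)r$. Hence $r/\sigma\in[1/C,C]$ for a constant $C=C(c)$, and the landmark of $x$ is within $O(\sigma)$ of $q$. It lies in the same grid cell as $q$ with probability $1-o(1)$.

The query filters the bucket of its own grid cell at each of these $O(1)$ scales. With probability $1-o(1)$, the resulting *list* has at most $N^{\tau+3\epsilon}$ points and contains any fixed point within distance $r$ of $q$.

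### B.3 Selecting from the List

We use the following result of [19], also restated in [5]. For $R>0$ and $\chi\in(0,1/2)$, there is a randomized sketch of $O(\eta^{-2}\log(1/\chi))$ bits with this property: from the sketches of two fixed points, a test accepts if their distance is at most $R$ and rejects if it exceeds $(1+\eta)R$, with error probability at most $\chi$. We take $\chi=N^{-4\epsilon}$ and use fresh randomness.

*Choosing the sketches.* Let $M_i$ be the set of all data points for $i\le0$. For $i\ge 0$, let $M_{i+1}$ be a maximal $2^{i+1}$-separated subset of $M_i$. Every data point is within $2^{i+1}$ of $M_i$. A point of $M_i$ is *active at level $i$* if another point of $M_i$ is within $16\cdot2^i/\eta$ of it. For each active pair of a point and a level, we store a sketch for every power $R$ of $1+\eta$ in $[2^i/\eta,\,4\cdot2^i/\eta]$.

Let $h$ be the least integer with $2^h>32/\eta$. The points active at level $i$ that belong to $M_{i+h}$ have distinct partners outside $M_{i+h}$. So at most $2(|M_i|-|M_{i+h}|)$ points are active at level $i$, and there are at most $2hN$ active pairs. The sketches and their labels take $O(\eta)N\log N$ bits.

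*Answering a query.* The *score* of a listed point is the smallest value $(1+\eta)R$ over its sketches that accept, or $\infty$ if none accepts. The nearest landmark is an additional candidate, with score $\Delta(q)$. We return the $\lfloor N^\tau\rfloor$ candidates with the lowest scores, or all of them if there are fewer.

Unless one of its tests errs, the score of a candidate is at least its distance to $q$. Each point has $O(\log N)$ sketches. By Markov's inequality, with probability $1-o(1)$, fewer than $\lfloor N^\tau\rfloor$ candidates have a test that errs.

*Correctness.* Define $c_1$ by $1/c_1=1/c-\eta$, and call a point *bad* if it is not a $c_1$-ANN. We may assume that bad points exist. Let $x'$ be the nearest bad point, at distance $R_0$ from $q$. Every bad candidate whose tests do not err has score at least $R_0$. It therefore suffices to find a candidate that is not bad and has score less than $R_0$.

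If the nearest landmark is not bad, it is such a candidate. Otherwise $R_0\le\Delta(q)$. Choose $i$ with $2^{i+1}\le\eta R_0<2^{i+2}$. Let $y,y'\in M_i$ be within $\eta R_0$ of the nearest neighbor and of $x'$, respectively. Then

$$\|y-q\|\le R_0/c_1+\eta R_0=R_0/c\le r .$$

So $y$ is not bad, and it is listed with probability $1-o(1)$.

For small $\eta$, we have $y\ne y'$ and $\|y-y'\|\le4R_0<16\cdot2^i/\eta$. Hence $y$ is active at level $i$, and it has a sketch with $R_0/(1+\eta)^2\le R<R_0/(1+\eta)$. Since $(1+\eta)^2\le c$, this sketch accepts with probability $1-o(1)$. The score of $y$ is then less than $R_0$. $\square$
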